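\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bfd}{{\boldsymbol d}}
\newcommand{\bfp}{{\boldsymbol p}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\Cl}{C_{\mathrm{list}}}
\newcommand{\Cu}{C_{\mathrm{uniq}}}
\newcommand{\Cr}{C_{\mathrm{run}}}

\title{The Capacity of List Decoding and List Reconstruction for Sticky Insertion/Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sticky insertions and deletions change the lengths of the runs of a word but never create or remove a run. Pham, Chee, Cai and Vu found the number of distinct outputs that identify an uncoded word under these errors. We ask how much information can be stored when an adversary makes up to $\tau n$ sticky insertions and $\sigma n$ sticky deletions in a $q$-ary word of length $n$. Our main result is an explicit formula for the list-decoding capacity for all $q$, $\tau$ and $\sigma$, as the supremum of an elementary function of two real variables. This rate is approached with one output and lists of constant size, and subexponentially many outputs do not increase it. For $e^{\nu n}$ outputs, we give a single-letter formula for the capacity with bounded lists. We also determine the capacity of unique reconstruction in three cases: at all rates close enough to $\log q$; for every $\nu$ when $q=2$ and $\tau+\sigma\ge1$; and for every $\nu$ when $q\ge3$ and $\tau+\sigma\ge2$. The list codes are obtained by random selection, and no efficient algorithm is claimed.
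\end{abstract}

\section{Introduction}
Sticky insertions and deletions were introduced by Levenshtein~\cite{Lev65}, and they appear in models of racetrack memories~\cite{CKVVY18} and nanopore sequencers~\cite{MDSG16}. For a fixed number of errors, the optimal redundancy is known up to an additive constant~\cite{Lev65,DA10,KT18}. Less is known when the number of errors is proportional to the length. Goyal, Dao, Kova\v{c}evi\'c and Kiah~\cite{GDKK24} derived Gilbert--Varshamov bounds in this regime. For random sticky insertions there are capacity bounds~\cite{Mit08} and, for particular noise laws, exact values~\cite{Kov26,BPCR26}. For adversarial errors, Con, Doron and Ribeiro~\cite{CDR26} recently determined the binary list-decoding capacity for arbitrary insertions alone. We are not aware of an earlier formula for the list-decoding capacity when sticky insertions and sticky deletions occur together.

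In the sequence reconstruction problem~\cite{Lev01}, the receiver has several distinct outputs of the same codeword. It must return the codeword, or a short list containing it~\cite{YB19}. Pham, Chee, Cai and Vu~\cite{PCCV25} studied the channel with at most $t$ sticky insertions and $s$ sticky deletions, the $(t,s)$-sticky-insdel channel. They computed the largest size $A_{t,s}(r)$ of an error ball for words with $r$ runs, and showed that the worst-case number of outputs needed without coding is $A_{t,s}(r)-A_{t,s}(r-1)+1$. This number is exponential when $r$, $t$ and $s$ are linear in the length. Yehezkeally and Schwartz~\cite{YS20} gave achievable rates for duplications with exponentially many outputs, and Vu, Wang and Vu~\cite{VWV26} studied lists of size two for substitutions in the same regime.

In this work, we determine the best rate of a code for the sticky-insdel channel with $t=\tau n$ and $s=\sigma n$, for every exponent of the number of outputs, when lists of bounded size are allowed. With one output the answer is
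\[
\sup_{0\le x,y<1}\log\bigl(x^\tau y^\sigma\lambda\bigr),
\quad\text{where $\lambda>1$ solves}\quad
\lambda(\lambda-1)(1-xy)=(q-1)(1-y)(\lambda-x)
\]
(Theorem~\ref{thm:main}). It is also the growth rate of a maximum of ratios of the ball sizes computed in~\cite{PCCV25}. Theorem~\ref{thm:list} treats exponentially many outputs. Theorems~\ref{thm:rate} and~\ref{thm:noise} give the capacity of \emph{unique} reconstruction at high rates and at high noise. In these ranges it is optimal to prescribe the number of runs of each length and to add no further redundancy. As a by-product, we show that a quaternary code correcting a fraction greater than $0.092$ of sticky errors cannot have a higher asymptotic rate than the set of words with no two equal adjacent symbols.

Several ingredients are known. For one output and finite alphabets, list-decoding capacity has a general max--min description~\cite{SG12}. The content of Theorem~\ref{thm:main} is the solution of the corresponding problem for the sticky-insdel channel. Distributions with an exponential tail and an extra atom at the boundary occur in queueing channels~\cite{AV96} and in rate--distortion theory for absolute error~\cite{TY75}. Section~\ref{sc:many} uses the conditioning argument known as correlation rounding~\cite{RT12}. Limiting the number of runs in order to need fewer outputs was used for deletions by Sun and Ge~\cite{SunGe25}.

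\section{Preliminaries}
Let $\NN=\{0,1,2,\ldots\}$, fix $q\ge2$, and put $\ell=\log(q-1)$. Logarithms are natural, and $0^0=1$. We use standard facts on entropy and types~\cite{CK11}. Let
\[
g(\alpha,\beta)=(\alpha+\beta)\log(\alpha+\beta)-\alpha\log\alpha-\beta\log\beta .
\]
This function is homogeneous of degree one and nondecreasing in each variable. A random variable on $\NN$ with mean at most $\beta$ has entropy at most $g(1,\beta)$. We write $d^+=\max\{d,0\}$ and $d^-=(-d)^+$, and for $\bfd\in\ZZ^r$ we write $|\bfd|_\pm=\sum_i d_i^\pm$.

A $q$-ary word with $r$ runs is described by its \emph{pattern}, the sequence of its run symbols, and by the vector $\bfu\in\NN^r$ of its run lengths \emph{minus one}. There are $q(q-1)^{r-1}$ patterns. The length of the word is $r+|\bfu|$, where $|\bfu|=\sum_iu_i$. The $(t,s)$-sticky-insdel channel keeps the pattern and replaces $\bfu$ by any element of
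\[
\cA_{t,s}(\bfu)=\{\bfv\in\NN^r:\ |\bfv-\bfu|_+\le t,\ |\bfv-\bfu|_-\le s\}.
\]
We call these vectors the \emph{outputs} of $\bfu$. Let $A_{t,s}(r)$ be the number of $\bfd\in\ZZ^r$ with $|\bfd|_+\le t$ and $|\bfd|_-\le s$. Formulas for this number are given in~\cite{PCCV25,Kov14}. For $0<x,y<1$ we have
\begin{equation}\label{eq:Z}
A_{t,s}(r)\le x^{-t}y^{-s}Z(x,y)^r,\qquad\text{where}\quad
Z(x,y)=\sum_{d\in\ZZ}x^{d^+}y^{d^-}=\frac{1-xy}{(1-x)(1-y)} .
\end{equation}

A set of words, or of vectors, is an \emph{$(N,L)$-code} if any $L+1$ of its elements have fewer than $N$ common outputs. Thus $N$ distinct outputs leave at most $L$ candidates. A $(1,L)$-code is a list-decodable code, and a $(1,1)$-code is an error-correcting code.

Fix $\tau,\sigma\ge0$, not both zero. Unless stated otherwise, $t=\lfloor\tau n\rfloor$ and $s=\lfloor\sigma n\rfloor$. For $\nu\ge0$, let $\Cl(\nu)$ be the supremum of all $R$ with the following property: for every $\epsilon>0$ there is an $L$ such that, for all large $n$, some $(N,L)$-code of length $n$ has $N\le e^{(\nu+\epsilon)n}$ and size at least $e^{(R-\epsilon)n}$. We define $\Cu(\nu)$ in the same way with $L=1$.

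\begin{lemma}[Levenshtein~\cite{Lev65}]\label{lm:lev}
Two vectors $\bfu,\bfu'\in\NN^r$ with $|\bfu|=|\bfu'|$ have a common output if and only if $|\bfu-\bfu'|_+\le t+s$.
\end{lemma}
\begin{IEEEproof}
Let $d=|\bfu-\bfu'|_+=|\bfu'-\bfu|_+$. A common output $\bfv$ gives $d\le|\bfu-\bfv|_++|\bfv-\bfu'|_+\le s+t$. Conversely, start from the coordinatewise minimum of the two vectors. Add $(d-s)^+$ of the $d$ units by which $\bfu$ exceeds it, and equally many of those by which $\bfu'$ exceeds it. If $d\le t+s$, the result is a common output.
\end{IEEEproof}

\begin{lemma}\label{lm:pad}
Let $\cD\subseteq\NN^r$ be an $(N,L)$-code with $r+|\bfu|<n$ for all $\bfu\in\cD$. Then there is an $(N',L)$-code of length $n$ and size at least $(q-1)^r|\cD|$, where $N'=(t+s+1)(N-1)+1$.
\end{lemma}
\begin{IEEEproof}
Append one run to bring the length to $n$, and use all patterns. Words with a common output have the same pattern. The first $r$ coordinates of this output form a common output of their vectors in $\cD$, and its last coordinate has at most $t+s+1$ possible values.
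\end{IEEEproof}

A \emph{profile} is a pair $(\rho,U)$, where $\rho>0$ and $U$ is a random variable with finite support in $\NN$, such that $\rho(1+\EE U)\le1$. Type classes $\cT_n\subseteq\NN^{r_n}$ \emph{tend to} $(\rho,U)$ if $r_n/n\to\rho$, all entries lie in the support of $U$, and the types converge to the law of $U$. In that case $|\cT_n|=e^{\rho H(U)n+o(n)}$. Taking $r_n=\lfloor\rho n-\sqrt n\rfloor$, we obtain such classes to which Lemma~\ref{lm:pad} applies. The \emph{rate} of the profile is
\[
S(\rho,U)=\rho\bigl(\ell+H(U)\bigr).
\]

A random variable $V$ on $\NN$, jointly distributed with $U$, is \emph{admissible} if its two \emph{costs} satisfy
\begin{equation}\label{eq:cost}
\rho\,\EE(V-U)^+\le\tau,\qquad \rho\,\EE(U-V)^+\le\sigma .
\end{equation}
Put $K(u,v)=x^{(v-u)^+}y^{(u-v)^+}$. We use Lagrange duality in the following form. Let $f$ be a convex function of the conditional law of $V$ given $U$, finite when $\EE V<\infty$ and bounded below on admissible laws. Then there are $x,y\in[0,1]$ with $x^\tau y^\sigma>0$ such that
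\begin{equation}\label{eq:dual}
\inf_{V\text{ admissible}}f=\inf_{\EE V<\infty}\bigl\{f-\rho\,\EE\log K(U,V)\bigr\}+\log(x^\tau y^\sigma).
\end{equation}
Indeed, $V=U$ is a Slater point for each constraint with a positive right side, and the multipliers are $-\log x$ and $-\log y$. If $\tau=0$, we take $x=0$, which enforces the first constraint exactly. The case $\sigma=0$ is similar.

\section{Ball sizes and a general upper bound}\label{sc:converse}
In this section, we find the size of the balls of a given profile and prove an upper bound for all $(N,L)$-codes. Both are used in the later sections. Let
\[
b(\rho,U)=\sup_{V\text{ admissible}}\rho H(V|U),\qquad
Z_k=\sum_{v\in\NN}K(k,v)=\frac1{1-x}+y+\cdots+y^k .
\]
We write $b(\rho,U;\tau',\sigma')$ when $\tau,\sigma$ are replaced by other nonnegative numbers. The next lemma applies to these as well.

\begin{lemma}\label{lm:ball}
Let $\cT_n$ tend to $(\rho,U)$, let $\bfu\in\cT_n$, and suppose only that $t/n\to\tau$ and $s/n\to\sigma$. Then $|\cA_{t,s}(\bfu)|=e^{b(\rho,U)n+o(n)}$, and
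\begin{equation}\label{eq:ball}
b(\rho,U)=\min_{0\le x<1,\ 0\le y\le1}\bigl\{\rho\,\EE\log Z_U-\log(x^\tau y^\sigma)\bigr\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Gibbs' inequality, the supremum of $H(V|U)+\EE\log K(U,V)$ is $\EE\log Z_U$, which is infinite for $x=1$. Hence every term in~\eqref{eq:ball} is at least $b(\rho,U)$, and~\eqref{eq:dual} with $f=-\rho H(V|U)$ gives equality for one of them. The upper bound on the ball size follows from $|\cA_{t,s}(\bfu)|\le x^{-t}y^{-s}\prod_iZ_{u_i}$ for positive $x,y$, and continuity.

For the lower bound, truncate an admissible $V$ at a large constant, and replace it by $U$ with a small probability. This changes $H(V|U)$ arbitrarily little. It also makes each constraint in~\eqref{eq:cost} strict if its right side is positive. Choose conditional types, supported where the law of $V$ given $U$ is, that converge to this law. For large $n$ their classes lie in the ball, and they have size $e^{\rho H(V|U)n+o(n)}$.
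\end{IEEEproof}

Taking $x=y=1/2$ gives $b(\rho,U)\le b_0:=\log3+(\tau+\sigma)\log2$. Also, $b(\rho,U)>0$ unless $U\equiv0$, since we may change $U$ by one, in a permitted direction, with small probability.

A \emph{test} for a profile is a pair $(W,V)$ such that $W$ takes finitely many values, $V$ is admissible, and $U$ and $V$ are independent given $W$. The \emph{trivial test} is $W=V=U$. To \emph{mix} two pairs, we choose between them by a coin independent of $U$ and record the coin in $W$. Mixing preserves conditional independence, and it averages $I(U;W)$, $H(V|W)$ and the costs. Define
\[
J_\nu(\rho,U)=\inf\{I(U;W):\ (W,V)\text{ is a test with }\rho H(V|W)>\nu\},
\]
with $J_\nu(\rho,U)=H(U)$ if there is no such test, and let
\begin{equation}\label{eq:F}
F(\nu)=\sup_{(\rho,U)}\rho\bigl(\ell+J_\nu(\rho,U)\bigr).
\end{equation}
We first reduce an arbitrary code to a single profile.

\begin{lemma}\label{lm:reduce}
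Let $\cC_n$ be $(N_n,L_n)$-codes of length $n$ with $\limsup\frac1n\log|\cC_n|>R>0$. Along a subsequence, there are type classes $\cT_n$ tending to a profile $(\rho,U)$ and $(N_n,L_n)$-codes $\cD_n\subseteq\cT_n$ such that $\liminf\frac1n\log|\cD_n|>R-\rho\ell$.
\end{lemma}
\begin{IEEEproof}
Fix a large $k$, and call a run long if its length exceeds $k$. There are at most $n/k$ long runs. Their indices and lengths can be chosen in at most $\bigl(\sum_{j\le n/k}\binom nj\bigr)^2\le e^{\epsilon_kn}$ ways, where $\epsilon_k\to0$ as $k\to\infty$. Keep a largest set of codewords that agree in these data and in the number $r_n$ and the type of the other runs. Within it, keep a largest set with a common pattern. This divides the size by at most $e^{\epsilon_kn+o(n)}(q-1)^{r_n+n/k}$.

Now delete the coordinates of the long runs. The result is an $(N_n,L_n)$-code, because common outputs of the shortened vectors extend to common outputs of the words. Pass to a subsequence that attains the upper limit and along which $r_n/n$ and the types converge. For large $k$ the stated inequality holds, and it forces $\rho>0$. Finally, only $o(n)$ entries lie outside the support of the limit law. We remove them in the same way, losing a factor $e^{o(n)}$.
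\end{IEEEproof}

\begin{lemma}\label{lm:converse}
Let $\cC_n$ be $(N_n,L_n)$-codes of length $n$ with $N_n\le e^{\nu n+o(n)}$ and $L_n=e^{o(n)}$. Then $\limsup\frac1n\log|\cC_n|\le F(\nu)$.
\end{lemma}
\begin{IEEEproof}
Otherwise Lemma~\ref{lm:reduce} gives $\cD_n\subseteq\cT_n$ with $R':=\liminf\frac1n\log|\cD_n|>\rho J_\nu(\rho,U)$. Since $R'\le\rho H(U)$, there is a test with $\rho I(U;W)<R'$ and $\rho H(V|W)>\nu$. Truncate $V$ at a large constant and mix with the trivial test with small weight. Both inequalities persist, $V$ is bounded, and each constraint in~\eqref{eq:cost} with a positive right side is strict.

Choose joint types on the support of $(U,W)$ that converge to its law and whose first marginal is the type of $\cT_n$. For $\bfw$ of the second marginal type, let $\cT_n(\bfw)$ be the set of $\bfu\in\cT_n$ having this joint type with $\bfw$. By averaging, some $\bfw$ satisfies
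\[
|\cD_n\cap\cT_n(\bfw)|\ge|\cD_n|\,\frac{|\cT_n(\bfw)|}{|\cT_n|}=|\cD_n|\,e^{-\rho I(U;W)n+o(n)}>L_n .
\]
Select $L_n+1$ vectors from this intersection. Draw $\bfv$ with independent coordinates, where $v_i$ has the law of $V$ given $W=w_i$.

For each selected $\bfu$, the means of $|\bfv-\bfu|_\pm/n$ converge to the two costs. By Hoeffding's inequality, a constraint with a positive right side fails with probability $e^{-\Omega(n)}$. A constraint with right side zero never fails, by conditional independence and the choice of support. Hence $\bfv$ is a common output of the selected vectors with probability $1-o(1)$. With probability $1-o(1)$, it also takes a value whose probability is at most $e^{-\rho H(V|W)n+o(n)}$. So there are at least $e^{\rho H(V|W)n-o(n)}>N_n$ common outputs, a contradiction.
\end{IEEEproof}

Let $I^*(\rho,U)$ be the infimum of $I(U;V)$ over admissible $V$.

\begin{lemma}\label{lm:line}
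If $b=b(\rho,U)>\nu$, then $J_\nu(\rho,U)\le\frac\nu bH(U)+\bigl(1-\frac\nu b\bigr)I^*(\rho,U)$. Every profile satisfies $J_0(\rho,U)\le I^*(\rho,U)$.
\end{lemma}
\begin{IEEEproof}
Take admissible $V_1$ and $V_2$ with $\rho H(V_1|U)$ close to $b$ and $I(U;V_2)$ close to $I^*$. Truncating $V_2$ at the largest value of $U$ increases neither its costs nor $I(U;V_2)$. Now mix the tests $(U,V_1)$ and $(V_2,V_2)$, giving the first a weight slightly above $\nu/b$. This proves the first claim. The second follows, since $b=0$ implies $H(U)=0$.
\end{IEEEproof}

\section{List-decoding capacity}\label{sc:main}
For $0\le x,y<1$, let $\lambda=\lambda(x,y)$ be the larger root of
\begin{equation}\label{eq:lambda}
\lambda(\lambda-1)=(q-1)\,\frac{1-y}{1-xy}\,(\lambda-x).
\end{equation}
At $\lambda=1$ the left side is smaller than the right side, so this root exceeds $1$. In terms of $z=1/\lambda$, the equation reads
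\begin{equation}\label{eq:z}
(q-1)\,z\,Z(z,x)=Z(x,y).
\end{equation}
Define
\[
C^*=C^*(\tau,\sigma)=\sup_{0\le x,y<1}\log\bigl(x^\tau y^\sigma\lambda(x,y)\bigr),
\qquad
\Gamma_n=\sup_{1\le r<n,\ a\in\NN}(q-1)^r\,\frac{A_{n-1-r,\,a}(r)}{A_{t+a,\,s}(r)} .
\]
Letting $x\to1$ and then $y\to1$ shows that $C^*\ge\ell$. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $q\ge2$, and let $\tau,\sigma\ge0$ be not both zero.
\begin{enumerate}
\item For every $\epsilon>0$ and all large $n$, there is a $(1,L)$-code of length $n$ and size at least $e^{(C^*-\epsilon)n}$, with $L=\lceil(1+\tau)/\epsilon\rceil$.
\item If $N_n=e^{o(n)}$ and $L_n=e^{o(n)}$, then $(N_n,L_n)$-codes of length $n$ have size at most $e^{C^*n+o(n)}$.
\end{enumerate}
Moreover, $\Cl(0)=C^*=\lim_{n\to\infty}\frac1n\log\Gamma_n$.
\end{theorem}

We construct the codes in Subsection~\ref{ssc:lower} and prove that they are optimal in Subsection~\ref{ssc:upper}.

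\subsection{Lower bound}\label{ssc:lower}
Balls in $\NN^r$ have different sizes because runs cannot vanish, whereas balls in $\ZZ^r$ all have the same size. We therefore draw points of $\ZZ^r$ and raise their negative entries to zero. This step is counted as $a$ additional insertions.

\begin{lemma}\label{lm:clip}
For all $n\ge2$ and $L\ge1$, there is a $(1,L)$-code of length $n$ and size at least $\frac1{2L}\,2^{-(n+t)/(L+1)}\,\Gamma_n$.
\end{lemma}
\begin{IEEEproof}
Fix $r$ and $a$, and put $w=n-1-r$. Draw $\bfd$ uniformly from the vectors of $\ZZ^r$ with $|\bfd|_+\le w$ and $|\bfd|_-\le a$, and let $u_i=d_i^+$. If $\bfv$ is an output of $\bfu$, then $|\bfv-\bfd|_+\le t+a$ and $|\bfv-\bfd|_-\le s$. So a fixed $\bfv$ is an output of $\bfu$ with probability at most
\[
p=A_{t+a,s}(r)/A_{w,a}(r).
\]
Make $m=\lfloor2^{-(n+t)/(L+1)}/p\rfloor$ independent draws. There are at most $\binom{r+w+t}{r}\le2^{n+t}$ possible outputs. The probability that one of them is shared by $L+1$ draws is at most $2^{n+t}\binom m{L+1}p^{L+1}<1$.

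Fix draws for which this does not happen. Every vector is its own output, so none is drawn more than $L$ times. Since a single vector is also a code, we obtain a $(1,L)$-code in $\NN^r$ of size at least $\max\{1,m/L\}\ge2^{-(n+t)/(L+1)}/(2Lp)$. Now apply Lemma~\ref{lm:pad}.
\end{IEEEproof}

\begin{lemma}\label{lm:gamma}
We have $\liminf\frac1n\log\Gamma_n\ge C^*$.
\end{lemma}
\begin{IEEEproof}
By continuity, it suffices to consider $0<x,y<1$. Let $z=1/\lambda(x,y)$, and let $D$ be the integer random variable with $\Pr[D=d]=z^{d^+}x^{d^-}/Z(z,x)$. Put $\omega=\EE D^+$ and $\alpha=\EE D^-$, so that
\[
H(D)=\log Z(z,x)-\omega\log z-\alpha\log x .
\]
Take $r=\lfloor n/(1+\omega)-n^{2/3}\rfloor$ and $a=\lceil\alpha r+n^{2/3}\rceil$. By Chebyshev's inequality, a vector $\bfd$ of $r$ independent copies of $D$ satisfies $|\bfd|_+\le n-1-r$ and $|\bfd|_-\le a$ with probability $1-o(1)$. Hence $A_{n-1-r,a}(r)\ge e^{rH(D)-o(n)}$. Using~\eqref{eq:Z} for the denominator and then~\eqref{eq:z}, we obtain
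\begin{align*}
\log\Gamma_n&\ge r\log\frac{(q-1)Z(z,x)}{Z(x,y)}-r\omega\log z+t\log x+s\log y-o(n)\\
&=-r(1+\omega)\log z+t\log x+s\log y-o(n)
=n\log(x^\tau y^\sigma\lambda)-o(n).
\end{align*}
\end{IEEEproof}

\subsection{Upper bound}\label{ssc:upper}
We must show that no other distribution of run lengths does better. The key is an output distribution that gives every run a weight exactly exponential in its length.

\begin{lemma}\label{lm:identity}
Let $0\le x<1$ and $0\le y\le z<1$. Define $Q(0)=\frac{1-z}{1-y}$ and $Q(v)=\frac{1-z}{1-y}(z-y)z^{v-1}$ for $v\ge1$. Then $Q$ is a probability distribution on $\NN$, and
\[
\sum_{v\in\NN}Q(v)K(u,v)=z^u\,\frac{Z(x,y)}{Z(z,x)}\qquad\text{for every }u\in\NN .
\]
\end{lemma}
\begin{IEEEproof}
The total mass is $\frac{1-z}{1-y}\bigl(1+\frac{z-y}{1-z}\bigr)=1$. The terms with $v=0$, with $1\le v\le u$, and with $v>u$ give
\[
\frac{1-z}{1-y}\left(y^u+(z^u-y^u)+z^u\,\frac{x(z-y)}{1-xz}\right)=z^u\,\frac{(1-z)(1-xy)}{(1-y)(1-xz)},
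\]
which is the stated value.
\end{IEEEproof}

\begin{lemma}\label{lm:eval}
Every profile satisfies $\rho\bigl(\ell+I^*(\rho,U)\bigr)\le C^*$.
\end{lemma}
\begin{IEEEproof}
Apply~\eqref{eq:dual} with $f=\rho I(U;V)$. We obtain $x,y\in[0,1]$ such that every $V$ with finite mean satisfies
\begin{equation}\label{eq:any}
\rho I^*\le\rho\bigl(I(U;V)-\EE\log K(U,V)\bigr)+\log(x^\tau y^\sigma).
\end{equation}
If $x=1$, let $V$ be constant and equal to the largest value of $U$. Then~\eqref{eq:any} gives $I^*=0$. If $y\ge1/(q-1)$, let $V=0$. Then~\eqref{eq:any} gives $I^*\le\ell\,\EE U$. In both cases $\rho(\ell+I^*)\le\ell\le C^*$.

Otherwise let $z=1/\lambda(x,y)$. The left side of~\eqref{eq:z} is increasing in $z$, and at $z=y$ it equals $(q-1)yZ(x,y)<Z(x,y)$. Hence $z>y$, and Lemma~\ref{lm:identity} applies. By~\eqref{eq:z}, the sum in that lemma is $(q-1)z^{u+1}$. So we may define
\[
P(v|u)=\frac{Q(v)K(u,v)}{(q-1)z^{u+1}}
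\]
and take it as the law of $V$ given $U$. Since $I(U;V)\le\EE\log\frac{P(V|U)}{Q(V)}$, inequality~\eqref{eq:any} yields
\[
\rho(\ell+I^*)\le\rho(1+\EE U)\log\lambda+\log(x^\tau y^\sigma)\le\log(x^\tau y^\sigma\lambda)\le C^* .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Lemmas~\ref{lm:clip} and~\ref{lm:gamma}. Lemmas~\ref{lm:line} and~\ref{lm:eval} give $F(0)\le C^*$, so Part 2 follows from Lemma~\ref{lm:converse}. Letting $\epsilon$ tend to zero slowly with $n$ in the definition of $\Cl$, we get $\Cl(0)=C^*$. Finally, Lemma~\ref{lm:clip} with $L=n$ and Part 2 give $\limsup\frac1n\log\Gamma_n\le C^*$.
\end{IEEEproof}

\subsection{Special cases}
Let $\sigma=0$. Since $\lambda$ is decreasing in $y$, we take $y=0$. Then $x=\lambda(q-\lambda)/(q-1)$ with $q-1<\lambda\le q$, and the stationary point is $\lambda=q(1+\tau)/(1+2\tau)$. Therefore
\begin{equation}\label{eq:ins}
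C^*(\tau,0)=(1+2\tau)\log q-\tau\ell-g(1+\tau,\tau)\quad\text{if }(q-2)\tau\le1,
\end{equation}
and $C^*(\tau,0)=\ell$ otherwise.

Next, write~\eqref{eq:lambda} as
\begin{equation}\label{eq:lambda2}
\lambda-1=(q-1)(1-y)\,\frac{1-x/\lambda}{1-xy}.
\end{equation}
For fixed $\lambda$, the fraction is at most the larger of its values at $x=0$ and $x=1$. Hence $\lambda\le\max\{q-(q-1)y,\,q-1\}$, and the first value is attained at $x=0$. Optimizing over $y$ gives
\begin{equation}\label{eq:del}
C^*(0,\sigma)=\max\bigl\{\ell,\ (1+\sigma)\log q-\sigma\ell-g(1,\sigma)\bigr\}\quad\text{for }0<\sigma\le1 .
\end{equation}
Equation~\eqref{eq:lambda2} also shows that $\lambda\le q$, and that $\lambda\le q-\frac14$ if $\max\{x,y\}\ge\frac12$. For the remaining pairs, $x^\tau y^\sigma\le2^{-\tau-\sigma}$. Thus $C^*<\log q$.

\begin{corollary}\label{cor:dna}
The asymptotic rate of $(1,1)$-codes is at most $C^*(\tau',\sigma')$ whenever $0<\tau'+\sigma'<\tau+\sigma$. In particular, for $q=4$ and $\tau+\sigma>0.092$, their largest asymptotic rate is exactly $\log3$.
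\end{corollary}
\begin{IEEEproof}
By Lemma~\ref{lm:lev}, whether a set of words of length $n$ is a $(1,1)$-code depends only on $t+s$. This gives the first claim. For $q=4$ and $\sigma=0.092$, the second term in~\eqref{eq:del} is less than $1.098<\log3$. The words with no two equal adjacent symbols have distinct patterns, so they form a $(1,1)$-code of rate $\ell=\log3$.
\end{IEEEproof}

For comparison, the bound~\eqref{eq:ins}, which uses insertions alone, reaches $\log3$ only at the error fraction $1/2$.

\section{List reconstruction from many outputs}\label{sc:many}
In this section, we show that the bound of Lemma~\ref{lm:converse} is tight for every $\nu$.

\begin{theorem}\label{thm:list}
For all $q\ge2$, all $\tau,\sigma\ge0$ not both zero, and all $\nu\ge0$, we have $\Cl(\nu)=F(\nu)$, with $F$ defined in~\eqref{eq:F}.
\end{theorem}

Fix a profile $(\rho,U)$, type classes $\cT_n\subseteq\NN^r$ tending to it to which Lemma~\ref{lm:pad} applies, and $\epsilon>0$. Put $E=\rho(H(U)-J_\nu(\rho,U))$ and $N=\lfloor e^{(\nu+\epsilon)n}\rfloor$. Call a tuple in $\cT_n^m$ \emph{bad} if its entries have at least $N$ common outputs.

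\begin{lemma}\label{lm:bad}
If $m$ is a large enough constant, then for all large $n$ there are at most $e^{m(E+\epsilon)n}$ bad tuples.
\end{lemma}
\begin{IEEEproof}
Suppose that there are more for infinitely many $n$. Choose uniformly a bad tuple, then one of its common outputs, and then a coordinate. Let $U_1,\ldots,U_m$ and $V$ be the entries in that coordinate. By subadditivity of entropy, the logarithm of the number of bad tuples is at most $rH(U_1,\ldots,U_m)$, and $\log N\le rH(V|U_1,\ldots,U_m)$.

The $U_i$ have a fixed finite range and $\EE V$ is bounded. So along a subsequence the joint laws converge, and so do their entropies. In the limit, the law is symmetric in $U_1,\ldots,U_m$, each $U_i$ is distributed as $U$, and $V$ is admissible for each $U_i$ by Fatou's lemma. Moreover,
\begin{equation}\label{eq:limit}
\rho H(U_1,\ldots,U_m)\ge m(E+\epsilon),\qquad \rho H(V|U_1,\ldots,U_m)\ge\nu+\epsilon .
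\end{equation}
In what follows, implied constants do not depend on $m$. In particular, $H(V)\le g(1,\EE U+\tau/\rho)=O(1)$.

Let $W_k=(\min_iU_i,\max_iU_i,U_1,\ldots,U_k)$. By the chain rule, $\sum_{0\le k<\sqrt m}I(V;U_{k+1}|W_k)\le H(V)$. Choose a smallest term, write $W=W_k$, and identify $U$ with $U_{k+1}$. Then $I(U;V|W)=O(m^{-1/2})$. By symmetry,
\begin{equation}\label{eq:chain}
H(U_1,\ldots,U_m)\le H(W)+mH(U|W)=mH(U|W)+O(\sqrt m).
\end{equation}

Let $V'$ have the same law as $V$ given $W$, and let it be independent of $U$ given $W$. By Pinsker's inequality, the laws of $(U,V)$ and $(U,V')$ are at total variation distance $O(m^{-1/4})$. We have $(V-U)^+=V-\min\{U,V\}$ and $(U-V)^+=U-\min\{U,V\}$, and the minimum is bounded. Hence the costs of $V'$ exceed those of $V$ by $O(m^{-1/4})$. If $\tau=0$, then $V\le\min_iU_i$. This minimum is part of $W$, so $V'\le U$ and the first cost remains zero. The case $\sigma=0$ is similar.

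Therefore, mixing $(W,V')$ with the trivial test, with some weight $\delta=O(m^{-1/4})$ on the latter, gives a test. Since $W$ is a function of $U_1,\ldots,U_m$, we have $(1-\delta)\rho H(V'|W)\ge(1-\delta)(\nu+\epsilon)>\nu$ for large $m$. It follows that $J_\nu(\rho,U)\le I(U;W)+\delta H(U)$, that is, $\rho H(U|W)\le E+O(m^{-1/4})$. For large $m$, this and~\eqref{eq:chain} contradict~\eqref{eq:limit}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:list}]
Letting $\epsilon$ tend to zero slowly in the definition of $\Cl$, we get $\Cl(\nu)\le F(\nu)$ from Lemma~\ref{lm:converse}.

Conversely, keep each vector of $\cT_n$ independently with probability $p=e^{-(E+\epsilon)n}$. By Lemma~\ref{lm:bad}, the expected number of surviving bad tuples with distinct entries is at most one. Remove one vector from each of them. Hence there is an $(N,m-1)$-code of size at least $\max\{1,p|\cT_n|-1\}\ge e^{(\rho J_\nu(\rho,U)-\epsilon)n-o(n)}$. Lemma~\ref{lm:pad} completes the proof, since the profile and $\epsilon$ were arbitrary.
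\end{IEEEproof}

\section{Unique reconstruction}\label{sc:unique}
The simplest codes use an entire type class of run lengths. By Lemmas~\ref{lm:pad} and~\ref{lm:ball}, such a code has rate $S(\rho,U)$, and two codewords share at most $e^{b(\rho,U)n+o(n)}$ outputs. Let
\[
\Cr(\nu)=\sup\{S(\rho,U):\ b(\rho,U)\le\nu\},
\]
where $b$ is given by~\eqref{eq:ball} and the supremum of the empty set is zero. Recalling the words with no two equal adjacent symbols, we have
\begin{equation}\label{eq:order}
\max\{\ell,\Cr(\nu)\}\le\Cu(\nu)\le\Cl(\nu).
\end{equation}
We show that the first inequality is an equality at high rates and at high noise.

\subsection{High rates}

\begin{theorem}\label{thm:rate}
For all $q\ge2$ and all $\tau,\sigma\ge0$ not both zero, there is an $R_c<\log q$ such that
\[
\Cu(\nu)=\Cl(\nu)=\Cr(\nu)\qquad\text{whenever }\Cl(\nu)>R_c .
\]
Every value in $(R_c,\log q]$ is attained for some $\nu$.
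\end{theorem}

The reason is that, near the full rate, balls can be shrunk at almost no cost in rate.

\begin{lemma}\label{lm:merge}
For every $c>0$ there is a $\delta>0$ with the following property. If a profile has $S>\log q-\delta$ and $0\le\Delta\le\delta$, then some profile has $b'\le b-\Delta$ and $S'\ge S-c\Delta$.
\end{lemma}
\begin{IEEEproof}
Let $P$ be the law of $U$, and let $P^*(k)=(q-1)q^{-k-1}$. Then
\begin{equation}\label{eq:S}
S=\rho(1+\EE U)\log q-\rho D(P\|P^*).
\end{equation}
Since $S\le\rho\ell+g(\rho,1)$, the number $\rho$ is bounded away from zero when $S\ge\frac12\log q$. So $P\to P^*$ as $\delta\to0$, uniformly over the profiles considered.

We replace groups of four runs of length two by single runs of length eight. Formally, put $\mu_k=\rho P(k)$, decrease $\mu_1$ by $4\eta$, and increase $\mu_7$ by $\eta$. The total length $\sum_k(k+1)\mu_k$ is unchanged. For small $\eta$ we obtain a profile, with a law $P_\eta$, and
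\[
\frac{dS}{d\eta}=\log\frac{q-1}{P_\eta(7)}-4\log\frac{q-1}{P_\eta(1)} .
\]
This expression vanishes at $P^*$. Hence it tends to zero uniformly as $\delta,\eta\to0$.

Let $(x,y)$ attain the minimum in~\eqref{eq:ball} for the original profile. We have $Z_7\le Z_1(1+y^2)(1+y^4)\le Z_1^3$, so $b'\le b-\eta\log Z_1$. Since $Z_k\ge1$, we also have $-\log(x^\tau y^\sigma)\le b_0$. Therefore
\[
\log Z_1\ge\log\bigl(1+\max\{x,y\}\bigr)\ge\log\bigl(1+e^{-b_0/(\tau+\sigma)}\bigr)=:\gamma>0 .
\]
Take $\eta=\Delta/\gamma$, and choose $\delta$ so small that $|dS/d\eta|\le c\gamma$ on $[0,\delta/\gamma]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
Let $c=(\log q-C^*)/(2b_0)>0$, take $\delta$ from Lemma~\ref{lm:merge}, and put $R_c=\log q-\min\{\delta,c\delta,cb_0\}$. Consider a profile with $R:=\rho(\ell+J_\nu(\rho,U))>R_c$, and note that $R\le S\le\log q$. By Theorem~\ref{thm:list} and~\eqref{eq:order}, it suffices to prove that $R\le\Cr(\nu)$.

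This is clear if $b\le\nu$. Otherwise let $\Delta=b-\nu$. We have $S-C^*\ge cb_0$, so Lemmas~\ref{lm:line} and~\ref{lm:eval} give
\[
R\le S-\frac\Delta b\,(S-C^*)\le S-c\Delta .
\]
In particular $\Delta\le\delta$. Lemma~\ref{lm:merge} now gives a profile with $b'\le\nu$ and $S'\ge R$.

For the last claim, $\Cr$ is nondecreasing, and by~\eqref{eq:S} it equals $\log q$ for $\nu\ge b_0$. If $\Cr(\nu)>R_c$, then Lemma~\ref{lm:merge} shows that $\nu\ge\delta$ and that $\Cr(\nu-\Delta)\ge\Cr(\nu)-c\Delta$ for $0\le\Delta\le\delta$. So $\Cr(0)\le R_c$, and $\Cr$ skips no value above $R_c$.
\end{IEEEproof}

\subsection{High noise}

\begin{theorem}\label{thm:noise}
Let $\tau,\sigma\ge0$ be not both zero.
\begin{enumerate}
\item For $q=2$, the equality $\Cu(\nu)=\Cr(\nu)$ holds for all $\nu\ge0$ if and only if $\tau+\sigma\ge1$.
\item For $q\ge3$ and $\tau+\sigma\ge2$, we have $\Cu(\nu)=\max\{\ell,\Cr(\nu)\}$ for all $\nu\ge0$.
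\end{enumerate}
\end{theorem}

We first find a large ball inside the intersection of the balls of two codewords. Let $(\rho,U)$ be a profile, $M=\EE U$ and $0<\kappa<1$. Let $\tilde U$ equal $U$ with probability $\kappa$ and $0$ otherwise. For $0\le d\le\min\{\sigma/\rho,\kappa M\}$, put
\[
\theta=\theta(d)=\min\bigl\{\tau/\rho,\ (\tau+\sigma)/\rho-d-(1-\kappa)M\bigr\}.
\]
Then $\tau/\rho\le\theta+(1-\kappa)M$. Since $1/\rho\ge1+M$, we also have
\begin{equation}\label{eq:theta}
\theta=\tau/\rho\qquad\text{or}\qquad\theta\ge(\tau+\sigma)(1+M)-d-(1-\kappa)M .
\end{equation}
In particular, $\theta\ge0$ when $\tau+\sigma\ge1$.

\begin{lemma}\label{lm:core}
Let $\tau+\sigma\ge1$, let $\cT_n$ tend to $(\rho,U)$, and let $\cD_n\subseteq\cT_n$ be $(N_n,1)$-codes with $N_n\le e^{\nu n+o(n)}$. If $\liminf\frac1n\log|\cD_n|>\kappa\rho H(U)$, then $b(\rho,\tilde U;\rho\theta,\rho d)\le\nu$ for every $d$ as above.
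\end{lemma}
\begin{IEEEproof}
We may assume that $\theta+d>0$. Choose a random set $X$ of $\lfloor\kappa r_n\rfloor$ coordinates. For some choice, at least half of the codewords have a type on $X$ within $o(1)$ of the law of $U$. There are $e^{\kappa\rho H(U)n+o(n)}$ such restrictions. Hence two of these codewords, $\bfu\ne\bfu'$, agree on $X$. Outside $X$ they have the same sum $j=(1-\kappa)\rho Mn+o(n)$.

Choose nonnegative integers $t'\le t$ and $s'\le s$ with $t'+s'\le t+s-j$, $t'/n\to\rho\theta$ and $s'/n\to\rho d$. By Lemma~\ref{lm:lev}, the parts of $\bfu$ and $\bfu'$ outside $X$ have a common output $\bfp$ for the radii $(t-t',s-s')$. Extend $\bfp$ by zeros on $X$. Let $\tilde\bfu$ equal $\bfu$ on $X$ and zero elsewhere. Then
\[
\bfp+\cA_{t',s'}(\tilde\bfu)\subseteq\cA_{t,s}(\bfu)\cap\cA_{t,s}(\bfu').
\]
The type of $\tilde\bfu$ tends to the law of $\tilde U$, so the claim follows from Lemma~\ref{lm:ball}.
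\end{IEEEproof}

The sharp binary threshold needs the following inequality.

\begin{lemma}\label{lm:g}
Let $0<\kappa\le1$, $0\le\kappa'\le\kappa$, $M\ge0$ and $\theta\ge1+\kappa M/2$. Then $g\bigl(\kappa',\theta+(1-\kappa)M\bigr)\le g(\kappa'+1-\kappa,\theta)$.
\end{lemma}
\begin{IEEEproof}
The partial derivatives of $g(\alpha,\beta)$ are $\log(1+\beta/\alpha)$ and $\log(1+\alpha/\beta)$. So the right side minus the left side is nonincreasing in $\kappa'$ and in $M$. We may therefore take $\kappa'=\kappa$ and $M=2h/\kappa$, where $h=\theta-1$. The claim becomes $\varphi(\kappa)\le\varphi(1)$ for $\varphi(\kappa)=g\bigl(\kappa,1+h(2/\kappa-1)\bigr)$.

Put $\alpha=(1+h(2/\kappa-1))/\kappa$, so that $\alpha\ge1+h/\kappa^2$. We use $\log(1+\alpha)\ge2-\frac e{1+\alpha}$ and $\log(1+\frac1\alpha)\le\frac12\bigl(\frac1\alpha+\frac1{\alpha+1}\bigr)$. These give
\[
\varphi'(\kappa)=\log(1+\alpha)-\frac{2h}{\kappa^2}\log\Bigl(1+\frac1\alpha\Bigr)
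\ge2-\frac e{1+\alpha}-(\alpha-1)\Bigl(\frac1\alpha+\frac1{\alpha+1}\Bigr)\ge\frac{3-e}{1+\alpha}>0 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}]
Assume the stated lower bound on $\tau+\sigma$, and let $\ell<R<\Cu(\nu)$. By~\eqref{eq:order}, it suffices to find a profile with $S\ge R$ and $b\le\nu$. Apply Lemma~\ref{lm:reduce} to $(N_n,1)$-codes with $N_n\le e^{\nu n+o(n)}$ and limiting rate above $R$. For the resulting profile, $R=\rho(\ell+\kappa H(U))$ for some $0<\kappa<1$, and Lemma~\ref{lm:core} applies with this $\kappa$.

\emph{The case $q=2$.} The profile $(\kappa\rho,U)$ has rate $R$. Let $V$ be admissible for it. We must show that $\kappa\rho H(V|U)\le\nu$. For each $u$, rearrange the conditional probabilities of $V=0,\ldots,u$ given $U=u$ in increasing order. This preserves $H(V|U)$ and admissibility, and it ensures that $d:=\kappa\,\EE(U-V)^+\le\kappa M/2$. Put $V_0=\min\{U,V\}$ and $\kappa'=\kappa\Pr[V_0=U]$. Unless $V_0=U$, we have $V=V_0$. Hence
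\begin{equation}\label{eq:up}
\kappa H(V|U)\le\kappa H(V_0|U)+g(\kappa',\tau/\rho).
\end{equation}

Now form an output of $\tilde U$ as follows. Use $V_0$ when the coin defining $\tilde U$ selects $U$, and use $0$ otherwise. The result equals $\tilde U$ with probability $\kappa'+1-\kappa$. In that event, add an independent geometric variable with mean $\theta/(\kappa'+1-\kappa)$, where $\theta=\theta(d)$. The costs are $\rho\theta$ and $\rho d$, so Lemma~\ref{lm:core} gives
\begin{equation}\label{eq:down}
\kappa H(V_0|U)+g(\kappa'+1-\kappa,\theta)\le\nu/\rho .
\end{equation}
It remains to check that $g(\kappa',\tau/\rho)\le g(\kappa'+1-\kappa,\theta)$. This is clear if $\theta=\tau/\rho$. Otherwise~\eqref{eq:theta} gives $\theta\ge1+\kappa M/2$, and it follows from Lemma~\ref{lm:g}. Thus~\eqref{eq:up} and~\eqref{eq:down} give $b(\kappa\rho,U)\le\nu$.

\emph{The case $q\ge3$.} Take $d=\min\{\sigma/\rho,\kappa M\}$. When $d=\kappa M=\EE\tilde U$, the deletion constraint is vacuous. So in either case Lemma~\ref{lm:core} gives $b(\rho,\tilde U;\rho\theta,\sigma)\le\nu$. If $\theta=\tau/\rho$, then $(\rho,\tilde U)$ is the required profile, because $H(\tilde U)\ge\kappa H(U)$.

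Otherwise $\theta\ge2+M$ by~\eqref{eq:theta}. Let $(x,y)$ attain the minimum in~\eqref{eq:ball} for $b(\rho,\tilde U;\rho\theta,\sigma)$, and put $\alpha=x/(1-x)$, so that $Z_0=1+\alpha$. Here $0<x<1$, and differentiating in $x$ gives
\[
\theta=\EE\,\frac{x}{(1-x)^2Z_{\tilde U}}\le\alpha .
\]
Let $\phi=\ell/(\ell+H(U))$ and $\rho'=(\kappa+(1-\kappa)\phi)\rho$. Then $S(\rho',U)=R$. From $\rho(\ell+H(U))>\ell$ we get $\phi<\rho\le1/(1+M)$. We evaluate~\eqref{eq:ball} for $(\rho',U)$ at the same $(x,y)$, and use $\EE\log Z_U\le\log Z_0+M/Z_0$ and $\log(1/x)\le1/\alpha$. This gives
\[
\frac{b(\rho',U)-\nu}{(1-\kappa)\rho}\le\phi\,\EE\log Z_U-\log Z_0+M\log\frac1x
\le\frac M{1+M}\left(\frac1{1+\alpha}+\frac{1+M}\alpha-\log(1+\alpha)\right).
\]
Since $\alpha\ge2+M$, the bracket is at most $1-\log3<0$. Hence $b(\rho',U)\le\nu$.

\emph{Necessity for $q=2$.} Let $\tau+\sigma<1$. We have $\Cr(0)=0$, since $b=0$ forces $U\equiv0$. Choose an integer $k$ with $(k-2)/(k+1)>\tau+\sigma$. By the Gilbert--Varshamov bound, there are $k$-ary codes of positive rate and relative Hamming distance at least $1-2/k$. Replace the symbol $i$ by $k$ runs, of which the $i$-th has length $k^2+1$ and the others have length one. For two distinct codewords, $|\bfu-\bfu'|_+$ is at least a fraction $(k-2)/(k+1)$ of the length. Lemmas~\ref{lm:lev} and~\ref{lm:pad} give $\Cu(0)>0$.
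\end{IEEEproof}

\section{Conclusion}
We have found an explicit formula for the list-decoding capacity of the sticky-insdel channel, for every alphabet and all error fractions, and a single-letter formula for list reconstruction from exponentially many outputs. For unique reconstruction, we have determined the capacity at high rates and at high noise. We have not determined it when both the noise and the number of outputs are small, a range that includes the classical rate problem for codes correcting sticky errors. Efficiently decodable codes attaining Theorem~\ref{thm:main} also remain to be found.

\end{document}
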